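# Superlinear Convergence and Sharp Complexity Exponents for Hammerstein Equations with Compact Symmetric Kernels and Monotone Lipschitz Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $u+KFu=0$ can be solved in an arbitrary real Banach space when $K$ is linear, compact, symmetric and monotone, and $F$ is monotone and $L$-Lipschitz, with no differentiability. A Galerkin method that generates its own subspaces converges globally and superlinearly in the number of applications of $K$. This remains true for nonsymmetric angle-bounded $K$. In a Hilbert space, if the $j$-th eigenvalue of $K$ is at most $j^{-\alpha}$, the best worst-case error of a deterministic method after $N$ applications of $K$ is $\exp(-(\alpha+o(1))N\log N)$. When evaluations of $F$ are also counted, a second method reaches accuracy $\varepsilon$ with $O(L^{1/(1+\alpha)}\log(1/\varepsilon))$ evaluations, and with $O(L^{1/(2+\alpha)}\log(1/\varepsilon))$ if $F$ is a gradient. Both exponents are optimal for deterministic methods. The extragradient and accelerated gradient bounds have exponents $1$ and $1/2$.

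*2020 Mathematics Subject Classification.* 47H30, 47H05, 47J25, 65J15, 90C60.

*Key words and phrases.* Hammerstein equation, monotone mapping, compact kernel, superlinear convergence, oracle complexity.

## 1. Introduction

Throughout, $X$ denotes a real Banach space, $X^*$ its dual and $\langle\cdot,\cdot\rangle$ their pairing. A mapping $F:X\to X^*$ is *monotone* if $\langle Fu-Fu',u-u'\rangle\ge0$ for all $u,u'$. A linear mapping $K:X^*\to X$ is

(a) *monotone* if $\langle w,Kw\rangle\ge0$ for all $w$;

(b) *symmetric* if $\langle w,Kw'\rangle=\langle w',Kw\rangle$ for all $w,w'$;

(c) *angle-bounded*, with constant $\kappa\ge1$, if it is monotone and $\langle w,Kw'\rangle^2\le\kappa^2\langle w,Kw\rangle\langle w',Kw'\rangle$ for all $w,w'$.

A symmetric monotone mapping satisfies (c) with $\kappa=1$.

The Hammerstein equation
$$u+KFu=0\tag{1.1}$$
is the abstract form of
$$u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=0.\tag{1.2}$$
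When $k$ is the Green's function of an elliptic problem on a bounded domain, $K$ is compact, and applying it means solving a linear boundary value problem. The function $f$ may have corners.

In 1969, Browder and Gupta [6] proved unique solvability for angle-bounded $K$. In 1975, Brezis and Browder [5] proved convergence of Galerkin approximations. In 2005, Chidume and Zegeye [7] obtained a strongly convergent explicit iteration in Hilbert spaces. In 2023, Belay, Zegeye and Boikanyo [4] treated a split equality version of (1.1), for uniformly continuous monotone mappings on reflexive spaces carrying a suitable Legendre function. They added inertial terms to gain speed, but proved no rate.

For symmetric $K$ and $L$-Lipschitz $F$, the extragradient method [22], run in the energy space of $K$, needs $O((1+L\|K\|)\log(1/\varepsilon))$ evaluations. If $F$ is a gradient, Nesterov's method [20] replaces $L\|K\|$ by its square root. Neither bound benefits from compactness.

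For *linear* equations, compactness helps greatly. Krylov methods converge superlinearly (Winther [23]), with bounds given by products of singular values (Moret [17]). They also pay only additively for large eigenvalues (Axelsson and Lindskog [3]).

The nonlinear results known to us need more, or give less. Quasi-Newton methods converge superlinearly near a solution [12], also when a nonsmooth part is treated separately [1, 16]. Two-grid methods [2] start from a given approximation of $K$. Liu *et al.* [14] exploit eigenvalue decay for quadratic functions and for functions with Lipschitz Hessian. Nesting a gradient method inside a cutting plane method [11] multiplies the two costs.

**Question 1.1.** Do the gains that compactness gives to linear equations persist, globally, when $F$ is only monotone and Lipschitz? What are the best possible rates?

We show that both gains persist, in every Banach space. Theorem 3.1 gives global superlinear bounds when applications of $K$ are counted. Theorem 3.2 shows, for symmetric $K$, that large eigenvalues cost only additively even when evaluations of $F$ are counted too. Theorem 3.3 gives lower bounds, which match in the exponents for polynomial eigenvalue decay (Corollary 3.1). Unlike [4], we require $K$ to be linear and compact.

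Several ingredients are borrowed. For gradients, Algorithm 3.1 without its Step 3 is the classical minimization over the span of past gradients (see [9]). Determinant estimates were used for greedy approximation in [8, 13]. Algorithm 3.2 uses centres of gravity [19], in a log-concave form related to [10], together with Nesterov's coupling [20] and accuracy certificates [18]. The lower bounds use the resisting oracle of [19].

## 2. Preliminaries

Let $K$ be linear, compact and angle-bounded. Put
$$[w,w']=\tfrac12\big(\langle w,Kw'\rangle+\langle w',Kw\rangle\big),\qquad |w|=[w,w]^{1/2}.$$
Let $H$ be the Hilbert space obtained from $X^*$ by factoring out the vectors with $|w|=0$ and completing. Vectors of $X^*$ are also regarded as elements of $H$. Orthogonality and $\operatorname{dist}$ refer to $H$, while $\|\cdot\|$ is the norm of $X$ or $X^*$. Define $D_0=1$ and
$$D_n=\sup\big\{\det\big([z_i,z_j]\big)_{i,j\le n}:\ z_i\in X^*,\ \|z_i\|\le1\big\},\qquad G_n=D_n^{1/n}.$$
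Then
$$|w|\le\sqrt{G_1}\,\|w\|,\qquad \|Kw\|\le\kappa\sqrt{G_1}\,|w|.\tag{2.1}$$

Set $Aw=w-F(-Kw)$. With $u=-Kw$ and $u'=-Kw'$, we have
$$\langle Aw-Aw',K(w-w')\rangle=|w-w'|^2+\langle Fu-Fu',u-u'\rangle.\tag{2.2}$$

**Lemma 2.1** (cf. [6]). *If $F$ is monotone and continuous, then (1.1) has a unique solution $u^*$. With $v^*=Fu^*$, we have $|w-v^*|\le\kappa|Aw|$ for all $w\in X^*$.*

*Proof.* The mapping $K$ and the form $b(w,h)=\langle w,Kh\rangle$ extend continuously to $H$. By (2.2), the mapping $w\mapsto b(w-F(-Kw),\cdot)$ from $H$ to $H^*$ is continuous and strongly monotone. It has a zero $w$ by the Minty–Browder theorem. Then $w=F(-Kw)$ in $H$, so $u^*=-Kw$ solves (1.1). Every solution $u$ satisfies $A(Fu)=0$. Hence (2.2) gives uniqueness and the estimate. □

**Lemma 2.2.** (i) *Let $V_1\subset\dots\subset V_n$ be subspaces of $X^*$, and let $z_1,\dots,z_n\in X^*$ satisfy $z_j\in V_{j+1}$ for $j<n$. Then*
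$$\prod_{j\le n}\operatorname{dist}(z_j,V_j)^2\le D_n\prod_{j\le n}\|z_j\|^2 .$$
(ii) *$G_n\to0$.*

(iii) *If $X$ is a Hilbert space and $s_1\ge s_2\ge\dots$ are the eigenvalues of $(K+K^*)/2$, then $D_n=s_1\cdots s_n$.*

*Proof.* A Gram determinant is the product of the squared distances of each vector from the span of its predecessors. This gives (i).

For (ii), let $0<\epsilon<1/4$ and cover the image under $K$ of the unit ball by $m$ balls of radius $\epsilon$. Among any $n$ vectors $z_j$ of the unit ball, all but at most $m$ have a predecessor $z_i$ with $\|K(z_j-z_i)\|\le2\epsilon$, and so $|z_j-z_i|^2\le4\epsilon$. Thus $D_n\le\max(1,G_1)^m(4\epsilon)^{n-m}$, and $\limsup G_n\le4\epsilon$.

For (iii), the $n$-th exterior power of $(K+K^*)/2$ has norm $s_1\cdots s_n$. Now apply Hadamard's inequality, and note that eigenvectors give equality. □

**Lemma 2.3.** *The following hold in a Euclidean space.*

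(i) [15] *A half-space containing the barycentre of a log-concave probability density has probability at least $1/e$.*

(ii) [21] *Jointly Gaussian centred variables satisfy $\mathbb P(|\xi_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|\xi_i|\le t_i)$.*

(iii) *If $\gamma=\mathcal N(0,\sigma^2I)$ and $E=-E$ is a Borel set, then $\gamma(E+x)\ge e^{-|x|^2/(2\sigma^2)}\gamma(E)$.*

Part (iii) follows by averaging the density at $x+\xi$ and $x-\xi$.

Finally, suppose that $F=\nabla\Phi$ is $L$-Lipschitz, with $\Phi$ convex. In any normed space, the proof of [20, Theorem 2.1.5] gives
$$\frac1{2L}\|Fu'-Fu\|^2\le\Phi(u')-\Phi(u)-\langle Fu,u'-u\rangle\le\frac L2\|u'-u\|^2.\tag{2.3}$$
If $K$ is symmetric, put $\varphi(w)=\frac12|w|^2+\Phi(-Kw)$. With $u=-Kw$ and $u'=-Kw'$,
$$\varphi(w')-\varphi(w)-[Aw,w'-w]=\tfrac12|w'-w|^2+\Phi(u')-\Phi(u)-\langle Fu,u'-u\rangle.\tag{2.4}$$
In particular, $\varphi$ is convex and $v^*$ minimizes it.

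## 3. Main result

Each statement below specifies which of the following assumptions it uses.

**Conditions**

(C1) $X$ is a real Banach space, and $K:X^*\to X$ is linear, compact and angle-bounded with constant $\kappa$.

(C2) $F:X\to X^*$ is monotone and $L$-Lipschitz, where $L>0$.

(C3) $K$ is symmetric. In this case we take $\kappa=1$.

(C4) $F$ is the gradient of a convex function.

We count applications of $K$ and, where stated, evaluations of $F$. Linear operations, pairings, norms, Hahn–Banach extensions and finite-dimensional computations are not counted. Once $K$ has been applied to a basis of a subspace, both $K$ and $[\cdot,\cdot]$ are known on that subspace.

**Algorithm 3.1**

**Initialization:** Choose $k\in\{1,2,\dots\}\cup\{\infty\}$. Set $W_0=\{0\}\subset X^*$ and $n=0$.

**Step 1:** Find $w_n\in W_n$ such that
$$\langle Aw_n,Kh\rangle=0\quad\text{for all }h\in W_n.\tag{3.1}$$
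Put $u_n=-Kw_n$ and $\rho_n=Fu_n-w_n=-Aw_n$.

**Step 2:** Compute $K\rho_n=u_n+KFu_n$. If it vanishes, stop and let all later iterates equal $u_n$. Otherwise put $W_{n+1}=W_n+\operatorname{span}\{\rho_n\}$.

**Step 3:** If $k$ is finite and divides $n+1$, choose $j\in\{n-k+1,\dots,n\}$ maximizing $\tau_j=\|K\rho_j\|/|\rho_j|$. Take $z\in X^*$ with $\|z\|=1$ and $\langle z,K\rho_j\rangle=\|K\rho_j\|$. Compute $Kz$ and adjoin $z$ to $W_{n+1}$.

Increase $n$ by one and return to Step 1.

By (2.2), problem (3.1) is a strongly monotone finite-dimensional equation, uniquely solvable modulo $\ker K$. It needs no new application of $K$. Thus $u_n$ costs $n+\lfloor n/k\rfloor$ applications. For $k=\infty$ the algorithm has no parameters and never uses the norm of $X$.

**Theorem 3.1.** *Assume (C1) and (C2), and put $R=\kappa^2G_1\|F0\|$. The iterates of Algorithm 3.1 satisfy the following for $n\ge1$.*

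(i) *We have $\|u_n-u^*\|\le R\big(\kappa^3L\sqrt{G_1G_n}\big)^n$. In particular, $\|u_n-u^*\|^{1/n}\to0$.*

(ii) *If (C3) holds, $k<\infty$ and $n=mk$, then*
$$\|u_n-u^*\|\le R\big(L(2+LG_1)\sqrt{G_mG_n}\big)^n .$$

(iii) *If (C3) and (C4) hold, then*
$$\|u_n-u^*\|\le R\,L^n\big(D_nD_{\lceil n/2\rceil}D_{\lfloor n/2\rfloor}\big)^{1/2}\tag{3.2}$$
*and*
$$\|u_n-u^*\|\le\sqrt2\,R\big(1+(LG_n)^{-1/2}\big)^{-n/2}.\tag{3.3}$$

The right side of (3.3) is read as zero if $G_n=0$. This bound has the form of Nesterov's rate, with the largest eigenvalue replaced by the geometric mean of the first $n$.

*Proof.* We may assume that $|\rho_j|>0$ for $j\le n$, since otherwise $u_n=u^*$. By (2.1) and Lemma 2.1,
$$\|u_n-u^*\|\le\kappa^2\sqrt{G_1}\,|\rho_n|\le R\,|\rho_n|/|\rho_0|.\tag{3.4}$$

For $j<n$ put $e_j=Fu_{j+1}-Fu_j$. Since $Fu_j\in W_{j+1}$, we have $e_j\in W_{j+2}$ and $\rho_{j+1}-e_j\in W_{j+1}$. For $h\in W_{j+1}$, (3.1) gives
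$$|\rho_{j+1}|^2=\langle\rho_{j+1},K(\rho_{j+1}-h)\rangle\le\kappa|\rho_{j+1}|\,|\rho_{j+1}-h|.$$
Hence $e_j\neq0$. With $a_j=\operatorname{dist}(e_j,W_{j+1})/\|e_j\|$, this inequality and Lemma 2.2 yield
$$|\rho_{j+1}|\le\kappa a_j\|e_j\|,\qquad\prod_{j<n}a_j\le D_n^{1/2}.\tag{3.5}$$

(i) By (2.2) and (3.1), $|w_{j+1}-w_j|^2\le\langle\rho_j,K(w_{j+1}-w_j)\rangle$. So $|w_{j+1}-w_j|\le\kappa|\rho_j|$, and $\|e_j\|\le\kappa^2L\sqrt{G_1}\,|\rho_j|$ by (2.1). Now use (3.4), (3.5) and Lemma 2.2(ii).

(ii) From now on $K$ is symmetric, so $\rho_j\perp W_j$. Put
$$y_j=w_{j+1}-w_j-\rho_j=e_j-\rho_{j+1}\in W_{j+1}.$$
Then $[e_j,y_j]=|y_j|^2$ and $u_{j+1}-u_j=-K(\rho_j+y_j)$. Therefore
$$\langle e_j,u_{j+1}-u_j\rangle+|y_j|^2=-[e_j,\rho_j].\tag{3.6}$$
Monotonicity gives $|y_j|^2\le\|e_j\|\,\|K\rho_j\|$. Consequently
$$\|e_j\|\le L\|K\rho_j\|+L\big(G_1\|e_j\|\,\|K\rho_j\|\big)^{1/2},$$
which implies $\|e_j\|\le L(2+LG_1)\tau_j|\rho_j|$.

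Let $z_i$ be the vector adjoined in the $i$-th execution of Step 3, and let $j$ be the index chosen there. Then $z_i\in W_{ik}$ and $\rho_j\perp W_{(i-1)k}$, so
$$\operatorname{dist}(z_i,W_{(i-1)k})\ge[z_i,\rho_j]/|\rho_j|=\max_{(i-1)k\le l<ik}\tau_l.$$
Lemma 2.2 gives $\prod_{l<mk}\tau_l\le D_m^{k/2}=G_m^{n/2}$. Combine this with (3.4) and (3.5).

(iii) By (2.3) and (3.6),
$$\|e_j\|^2/L\le\langle e_j,u_{j+1}-u_j\rangle\le|\rho_j|\operatorname{dist}(e_j,W_j).$$
Thus $\|e_j\|\le Lb_j|\rho_j|$, where $b_j=\operatorname{dist}(e_j,W_j)/\|e_j\|$. Since $e_j\in W_{j+2}$, Lemma 2.2 applies separately to the even and the odd indices. It gives $\prod_{j<n}b_j^2\le D_{\lceil n/2\rceil}D_{\lfloor n/2\rfloor}$, and (3.2) follows.

For (3.3), put
$$\delta_j=\varphi(w_j)-\varphi(v^*),\qquad T_j=\operatorname{dist}(v^*,W_j)^2,\qquad Q_j=\delta_j+\tfrac12T_{j+1}.$$
The vector $\rho_j$ lies in $W_{j+1}$ and is orthogonal to $W_j$. So (2.4) gives
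$$Q_j\le\delta_j+\tfrac12|w_j-v^*|^2\le[\rho_j,v^*]\le|\rho_j|(T_j-T_{j+1})^{1/2}.\tag{3.7}$$
By (2.3), (2.4) and (3.1), we also have $\|e_{j-1}\|^2\le2L(\delta_{j-1}-\delta_j)$. Hence, for $1\le j\le n$,
$$Q_j^2\le2La_{j-1}^2(\delta_{j-1}-\delta_j)(T_j-T_{j+1})\le La_{j-1}^2(Q_{j-1}-Q_j)^2.$$
Using the convexity of $t\mapsto\log(1+e^t)$ and (3.5), we obtain
$$Q_0\ge Q_n\prod_{j<n}\Big(1+\frac1{\sqrt L\,a_j}\Big)\ge Q_n\big(1+(LG_n)^{-1/2}\big)^n.$$
Finally, $Q_0\le|\rho_0|^2$ by (3.7) and Lemma 2.1, and $|w_n-v^*|^2\le2Q_n$ by (2.4). Now (2.1) gives (3.3). □

Step 1 places no limit on evaluations of $F$. We next construct a method that controls both counts. Assume (C1) and (C3), and replace (C2) by a weaker condition.

(C2′) $F$ is monotone and continuous, and $\|Fu-Fu'\|\le L\|u-u'\|+\eta$ for all $u,u'$, where $L>0$ and $\eta\ge0$.

Fix $\lambda\ge1$ and define
$$d(\lambda)=\log\max_{n\ge0}\big\{(L/\lambda)^nD_n\big\}.$$
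This is finite by Lemma 2.2. In a Hilbert space,
$$d(\lambda)=\sum_j\log_+(Ls_j/\lambda).\tag{3.8}$$
Put
$$p(h)=\sqrt\lambda\,|h|+\sqrt L\,\|Kh\|,\qquad B=\{a+z:\ a\in H,\ |a|\le\sqrt\lambda,\ z\in X^*,\ \|z\|\le\sqrt L\}.$$
The set $B\subset H$ is convex and symmetric. Directly from the definitions,
$$|[b,h]|\le p(h)\quad(b\in B),\qquad A(w+h)-Aw\in\big(p(h)+\eta/\sqrt L\big)B.\tag{3.9}$$

Let $W$ denote the growing span of the vectors to which $K$ has been applied. Evaluating $A$ at a point of $W$ and adjoining the result to $W$ costs one evaluation each of $F$ and $K$.

**Lemma 3.1.** *Given $g\in W$, one can find, after enlarging $W$, a number $t\ge0$ and a vector $h\in W$ such that*
$$p(h)\le1,\qquad[g,h]=t,\qquad g\in2tB.$$
*Any $q$ uses of this procedure during one run cost at most $q+d(\lambda)$ applications of $K$ in total.*

*Proof.* Let $h$ maximize $[g,h]$ over $h\in W$ with $p(h)\le1$, and let $t$ be the maximum. Apply the Hahn–Banach theorem to the subspace $\{(h',Kh'):h'\in W\}$ of $W\oplus_1X$, with the weights appearing in $p$. We obtain $a\in W$ and $z\in X^*$ with $|a|\le\sqrt\lambda$, $\|z\|\le\sqrt L$ and
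$$[g,h']=t[a+z,h']\quad\text{for all }h'\in W.$$

Compute $Kz$, and let $z^\perp$ be the component of $z$ orthogonal to the previous $W$. Then $g=t\big((a-z^\perp)+z\big)$ in $H$. If $|z^\perp|^2\le3\lambda$, then $|a-z^\perp|\le2\sqrt\lambda$ and we are done. Otherwise repeat with the enlarged $W$.

If there are $m$ repetitions during the whole run, Lemma 2.2 gives $(3\lambda)^m\le L^mD_m\le\lambda^me^{d(\lambda)}$. Thus $m\le d(\lambda)$. □

Given $x\in H$, $\sigma>0$ and vectors $g_1,g_2,\dots\in H$, define *centres* as follows. Let $c_1=x$, and let $c_{j+1}$ be the barycentre of $\mathcal N(x,\sigma^2I)$ conditioned on
$$P_j=\{w:\ [g_i,w-c_i]\le0\text{ for }i\le j\}.$$
The Gaussian is taken on $x+V$, where $V$ is any finite-dimensional subspace containing $g_1,\dots,g_j$. The barycentre lies in $x+\operatorname{span}\{g_1,\dots,g_j\}$ and does not depend on $V$. By Lemma 2.3(i), $P_j$ has positive probability.

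The next lemma is the source of the additive cost.

**Lemma 3.2.** *Let $r,\mu>0$ and $\sigma=\mu/(6\sqrt\lambda)$. Suppose that $g_i\in\beta_iB$ with $\beta_i>0$ for $i\le n$. Suppose also that some $w$ with $|w-x|\le r$ satisfies $[g_i,c_i-w]\ge\mu\beta_i$ for all $i\le n$. Then*
$$n\le72\lambda r^2/\mu^2+2d(\lambda).$$

*Proof.* Write $g_i/\beta_i=a_i+z_i$ as in the definition of $B$. Let $V$ be spanned by $w-x$ and all the $a_i$ and $z_i$, and let $\gamma=\mathcal N(0,\sigma^2I)$ on $V$. Put
$$E=\{\xi\in V:\ |[a_i+z_i,\xi]|\le\mu\text{ for all }i\le n\}.$$
The hypothesis gives $g_i\ne0$ and $w+E\subset P_n$. By Lemma 2.3(i) and (iii),
$$(1-1/e)^n\ge\gamma(P_n-x)\ge e^{-18\lambda r^2/\mu^2}\gamma(E).\tag{3.10}$$

Let $M$ be the Gram matrix of the $z_i$. Expansion in principal minors gives
$$\det\Big(I+\frac M{4\lambda}\Big)\le\sum_{m=0}^n\binom nm\Big(\frac L{4\lambda}\Big)^mD_m\le e^{d(\lambda)}(5/4)^n.$$
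Let $\gamma'$ be the centred Gaussian measure with covariance
$$\sigma^2\Big(I+\frac1{4\lambda}\sum_iz_i\otimes z_i\Big)^{-1}.$$
Comparing densities, we find $\gamma(E)\ge\det(I+M/(4\lambda))^{-1/2}\gamma'(E)$.

Under $\gamma'$, the variables $[z_i,\xi]$ and $[a_i,\xi]$ have standard deviations at most $2\sigma\sqrt\lambda$ and $\sigma\sqrt\lambda$. Their sum therefore has standard deviation at most $\mu/2$. By Lemma 2.3(ii), $\gamma'(E)\ge0.95^n$. Taking logarithms in (3.10), we get
$$n\Big(-\log(1-1/e)-\tfrac12\log\tfrac54+\log0.95\Big)\le18\lambda r^2/\mu^2+\tfrac12d(\lambda).$$
The bracket exceeds $1/4$. □

The following algorithm has a monotone version and a gradient version.

**Algorithm 3.2**

**Initialization:** Given $L$, $\lambda\ge1$ and $\varepsilon>0$, set $x=0$ and $r=|F0|$.

**Step 1:** If $r\le\varepsilon$, return $u=-Kx$. Otherwise begin a stage with $j=1$, $\hat x=x$ and $\sigma=\mu/(6\sqrt\lambda)$. Here $\mu=r/20$ in the monotone version, and $\mu=\lambda^{1/4}r/16$ in the gradient version.

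**Step 2:** Compute the centre $c_j$ from the vectors $g_1,\dots,g_{j-1}$ of this stage.

**Step 3 (monotone version):** Apply Lemma 3.1 to $g=Ac_j$. Put $y_j=c_j-\frac t2h$ and $g_j=Ay_j$.

**Step 3 (gradient version):** Put $y=(\sqrt\lambda\,\hat x+c_j)/(\sqrt\lambda+1)$ and apply Lemma 3.1 to $g=Ay$. If
$$\tfrac12t^2-[g,y-\hat x]\ge\frac{r^2}{8\sqrt\lambda},\tag{3.11}$$
replace $\hat x$ by $y-th$ and repeat this step. Otherwise put $y_j=y$ and $g_j=g$.

**Step 4:** Compute
$$\Gamma_j=\min\Big\{\sum_{i\le j}\theta_i[g_i,y_i-x]+r\Big|\sum_{i\le j}\theta_ig_i\Big|:\ \theta_i\ge0,\ \sum_{i\le j}\theta_i=1\Big\}.$$
If $\Gamma_j>r^2/4$, increase $j$ by one and go to Step 2. Otherwise take a minimizer $\theta$, replace $x$ by $\sum_i\theta_iy_i$ and $r$ by $r/2$, and go to Step 1.

**Theorem 3.2.** *Assume (C1) and (C3). Let $\lambda\ge1$, $\varepsilon>0$ and $\ell=1+\log_+(|F0|/\varepsilon)$. In each case below, Algorithm 3.2 returns $u$ with $\|u-u^*\|\le\sqrt{G_1}\,\varepsilon$. The constant $C$ is absolute.*

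(i) *If (C2′) holds and $\varepsilon\ge2\eta/\sqrt L$, the monotone version uses at most $C(\lambda+d(\lambda))\,\ell$ evaluations of $F$ and $K$.*

(ii) *If (C2) and (C4) hold, the gradient version uses at most $C(\sqrt\lambda+d(\lambda))\,\ell$ evaluations of $F$ and $K$.*

*Proof.* We first show that whenever Step 1 is reached,
$$|x-v^*|\le r,\qquad\text{and, in case (ii),}\qquad\varphi(x)-\varphi(v^*)\le r^2.\tag{3.12}$$
Initially this follows from Lemma 2.1 and (2.4). If (3.12) holds at the start of a stage, then at its end
$$\sum_i\theta_i[g_i,y_i-v^*]\le\Gamma_j\le r^2/4.$$
By (2.2), $[g_i,y_i-v^*]\ge|y_i-v^*|^2$. In case (ii), this quantity is also at least $\varphi(y_i)-\varphi(v^*)$. Convexity now gives (3.12) for the new $x$ and $r$. By (2.1), the output has the stated accuracy. There are $O(\ell)$ stages, so it remains to bound the cost of one.

We claim that for each $j$ there is $\beta_j>0$ such that
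$$g_j\in\beta_jB,\qquad[g_j,c_j-y_j]+r^2/4\ge\mu\beta_j.\tag{3.13}$$

*Case (i).* Put $\eta'=\eta/\sqrt L$. Since $r>\varepsilon$, we have $\eta'\le r/2$. By (3.9), $g_j-g\in(t/2+\eta')B$. Thus $g_j\in\beta_jB$ with $\beta_j=3t+r$. Moreover,
$$[g_j,c_j-y_j]=\frac t2[g_j,h]\ge\frac t2\Big(\frac t2-\eta'\Big)\ge\frac{t^2}8-\frac{\eta'^2}2\ge\frac{t^2-r^2}8 .$$
Since $(t^2+r^2)/8\ge r(3t+r)/20$, (3.13) follows.

*Case (ii).* Take $\beta_j=2t+\lambda^{-1/4}r$. We have $c_j-y_j=\sqrt\lambda\,(y_j-\hat x)$, and (3.11) has failed. Hence
$$[g_j,c_j-y_j]+\frac{r^2}4\ge\frac{\sqrt\lambda\,t^2}2+\frac{r^2}8\ge\frac{2\lambda^{1/4}tr+r^2}{16}=\mu\beta_j.$$
This proves the claim.

Suppose that $\Gamma_n>r^2/4$. By the minimax theorem, some $w$ with $|w-x|\le r$ satisfies $[g_i,y_i-w]>r^2/4$ for all $i\le n$. By (3.13), Lemma 3.2 applies. So Step 4 is executed $O(\lambda+d(\lambda))$ times per stage in case (i), and $O(\sqrt\lambda+d(\lambda))$ times in case (ii).

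In case (ii) we must also count the repetitions of Step 3. We have $|h|^2+L\|Kh\|^2\le p(h)^2\le1$. So (2.3) and (2.4) give
$$\varphi(y-th)\le\varphi(y)-\tfrac12t^2\le\varphi(\hat x)+[g,y-\hat x]-\tfrac12t^2.$$
Each repetition therefore lowers $\varphi(\hat x)$ by at least $r^2/(8\sqrt\lambda)$. By (3.12), there are at most $8\sqrt\lambda$ repetitions per stage.

Each pass through Step 3 evaluates $A$ at most twice, at points of $W$, and uses Lemma 3.1 once. The stated counts follow. □

We turn to lower bounds. They hold even for methods that know $F$ completely and may apply $K$ to arbitrary vectors.

**Theorem 3.3.** *Let $X$ be an infinite-dimensional Hilbert space, $L>0$ and $\sigma_1\ge\sigma_2\ge\dots>0$. In each case below there is a fixed affine $F$ satisfying (C2) and $\|F0\|=1$ with the following property. For every deterministic method making at most $N$ applications of $K$, there is a symmetric monotone $K$ of finite rank, with eigenvalues $s_j\le\sigma_j$, for which the output $\hat u$ satisfies the stated bound.*

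(i) *With $F$ a gradient,*
$$\|\hat u-u^*\|\ge\frac1{L\big(1+\frac12\sqrt{L\sigma_1}\big)}\prod_{j=1}^{N+1}\Big(1+\frac2{\sqrt{L\sigma_j}}\Big)^{-2}.$$

(ii) *With $F$ monotone and $s=\sigma_{2N+3}$,*
$$\|\hat u-u^*\|\ge\frac1{sL^2\big(1+\frac12Ls\big)}\Big(1+\frac2{Ls}\Big)^{-2(N+1)}.$$

*Proof.* In this proof, orthogonality refers to $X$. We may assume that exactly $N$ applications are made.

(i) Fix a unit vector $e_0$ and let $Fu=Lu-e_0$. We take
$$K=\sum_{j=1}^{N+1}\frac{\sigma_j}4\,(e_{j-1}-e_j)\otimes(e_{j-1}-e_j),$$
where the orthonormal vectors $e_j$ are chosen during the run. When the method submits its $i$-th vector, choose $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to all vectors submitted so far. At the end choose $e_{N+1}$ in the same way, and also orthogonal to $\hat u$.

The terms with $j>i$ annihilate the $i$-th submitted vector. So each answer can be given when it is requested, and it agrees with the final $K$. The sum of the terms from the $j$-th on has norm at most $\sigma_j$, which gives $s_j\le\sigma_j$.

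The vector $y=e_0-Lu^*$ solves $(I+LK)y=e_0$. Write $y=\sum_{j=0}^{N+1}y_je_j$, and put $S_j=\sum_{i\ge j}y_i$ and $b_j=L\sigma_j/4$. Summing the coordinate equations gives
$$S_0=1,\qquad b_j(y_{j-1}-y_j)=S_j\quad(1\le j\le N+1).$$
All $y_j$ thus have the sign of $y_{N+1}$, and so are positive. The ratios $Y_j=S_j/y_j$ satisfy
$$Y_{N+1}=1,\qquad Y_{j-1}=1+\frac{b_jY_j}{b_j+Y_j}.$$
If $Y_j\le1+\sqrt{b_j}$, then $Y_{j-1}\le1+\sqrt{b_j}$. Since $b_j$ is nonincreasing, backward induction gives both inequalities for all $j\ge1$. Therefore
$$y_0\ge\frac1{1+\sqrt{b_1}},\qquad\frac{y_{j-1}}{y_j}=1+\frac{Y_j}{b_j}\le\big(1+b_j^{-1/2}\big)^2.$$
It remains to note that $\|\hat u-u^*\|\ge|\langle u^*,e_{N+1}\rangle|=y_{N+1}/L$.

(ii) Write $X=Z\oplus Z$, fix a unit vector $e_0\in Z$, and let $F(u_1,u_2)=(Lu_2-e_0,-Lu_1)$. Take $K=K_1\oplus sP$. Here $K_1$ is the operator of (i) with every $\sigma_j$ replaced by $s$, and $P$ is the orthogonal projection onto $\operatorname{span}\{e_0,\dots,e_{N+1}\}$. Choose the $e_i$ as before, orthogonal to both components of the relevant vectors.

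Then $K$ has rank $2N+3$ and norm $s$. Equation (1.1) becomes
$$u_2=sLu_1,\qquad u_1+K_1(sL^2u_1-e_0)=0.$$
Apply the computation in (i) with $sL^2$ in place of $L$. □

To compare the bounds, let $X$ be an infinite-dimensional Hilbert space, $\alpha>0$ and $L\ge1$. The *monotone class* consists of the pairs $(K,F)$ satisfying (C1)–(C3), $s_j\le j^{-\alpha}$ and $\|F0\|\le1$. The *gradient class* also requires (C4). Let $E_N^{\rm mon}$ and $E_N^{\rm grad}$ be the infima of the worst-case errors on these classes, over deterministic methods that know $F$ and apply $K$ at most $N\ge1$ times.

**Corollary 3.1.** (a) *With constants depending on $L$ and $\alpha$, as $N\to\infty$,*
$$\log E_N^{\rm grad}=-\alpha N\log N+O(N),\qquad\log E_N^{\rm mon}=-\alpha N\log N+O(N\log\log N).$$

(b) *Put $\psi=N\log(1+N^{\alpha/2}/\sqrt L)$. With positive constants depending only on $\alpha$,*
$$\tfrac23L^{-3/2}e^{-C_\alpha\psi}\le E_N^{\rm grad}\le\sqrt2\,e^{-c_\alpha\psi}.$$

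(c) *Accuracy $\varepsilon\le1/2$ is attained with $O_\alpha(L^{1/(1+\alpha)}\log(1/\varepsilon))$ evaluations of $F$ and $K$ on the monotone class, and with $O_\alpha(L^{1/(2+\alpha)}\log(1/\varepsilon))$ on the gradient class. Neither exponent can be lowered: for large $L$, a deterministic method guaranteeing accuracy $L^{-4}$ needs more than $L^{1/(1+\alpha)}$, respectively $L^{1/(2+\alpha)}$, applications of $K$.*

*Proof.* We have $R\le1$, $D_n\le(n!)^{-\alpha}$ and $G_n\le(e/n)^\alpha$.

In (a), the gradient upper bound follows from (3.2) with $k=\infty$. The monotone upper bound follows from Theorem 3.1(ii) with $k=\lceil\log N\rceil$ and $m=\lfloor N/(k+1)\rfloor$. Both lower bounds follow from Theorem 3.3(i), since $(1+2j^{\alpha/2}/\sqrt L)^2\le9j^\alpha$.

Part (b) follows from (3.3), Theorem 3.3(i) and the inequality $\log(1+at)\le a\log(1+t)$ for $a\ge1$, $t\ge0$.

For (c), the inequality $t^n/n!\le e^t$ gives
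$$d(\lambda)\le\alpha(L/\lambda)^{1/\alpha}.\tag{3.14}$$
Apply Theorem 3.2 with $\lambda=L^{1/(1+\alpha)}$ in the monotone case and $\lambda=L^{2/(2+\alpha)}$ in the gradient case.

If $N\le L^{1/(2+\alpha)}$, then $\psi\le1$, so $E_N^{\rm grad}\ge c'_\alpha L^{-3/2}$. If $N\le L^{1/(1+\alpha)}$ and $s=(2N+3)^{-\alpha}$, then $4(N+1)/(Ls)\le8\cdot5^\alpha$. Theorem 3.3(ii) then gives $E_N^{\rm mon}\ge c'_\alpha L^{-3}$. Both bounds exceed $L^{-4}$ for large $L$. □

**Remark 3.1.** The upper bounds in Corollary 3.1 hold in every Banach space if the eigenvalue assumption is replaced by $D_n\le(n!)^{-\alpha}$.

## 4. Application

### 4.1. Integral equations with continuous kernels

**Corollary 4.1.** *Let $X$ be a Hilbert space. Assume (C1)–(C3) and $\tau=\operatorname{tr}K<\infty$. In the notation of Theorem 3.2, accuracy $\sqrt{G_1}\,\varepsilon$ is attained with $O((1+L\tau)^{1/2}\ell)$ evaluations of $F$ and $K$. Under (C4), $O((1+L\tau)^{1/3}\ell)$ evaluations suffice.*

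*Proof.* By (3.8), $d(\lambda)\le L\tau/\lambda$. Take $\lambda=(1+L\tau)^{1/2}$ and $\lambda=(1+L\tau)^{2/3}$, respectively. □

Consider (1.2) on a compact metric space with a finite Borel measure. Let $k$ be continuous, symmetric and positive semidefinite. Let $f$ be measurable in $y$, nondecreasing and $L$-Lipschitz in its second variable, with $f(\cdot,0)\in L^2$. Then (C1)–(C4) hold in $L^2(\Omega)$, and $\tau=\int_\Omega k(x,x)\,dx$ by Mercer's theorem. Every such equation is therefore solved at the cube-root cost.

### 4.2. Uniformly continuous nonlinearities

A uniformly continuous monotone $F$, as in [4], satisfies (C2′) for each $\eta>0$ and some $L\ge1$. This follows by subdividing segments. Theorem 3.2(i) thus reaches any prescribed accuracy.

**Corollary 4.2.** *Assume (C1), (C3) and $D_n\le(n!)^{-\alpha}$. Let $F$ be monotone, with $\|F0\|\le1$ and $\|Fu-Fu'\|\le\|u-u'\|^\nu$, where $0<\nu<1$. Then accuracy $\varepsilon\le1/2$ is attained with*
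$$O_\alpha\Big(\varepsilon^{-\frac{2(1-\nu)}{(1+\nu)(1+\alpha)}}\log\frac1\varepsilon\Big)$$
*evaluations of $F$ and $K$.*

*Proof.* Condition (C2′) holds with $\eta=L^{-\nu/(1-\nu)}$ for every $L>0$. Choose $L=(2/\varepsilon)^{2(1-\nu)/(1+\nu)}$, so that $2\eta/\sqrt L=\varepsilon$. Apply Theorem 3.2(i) and (3.14) with $\lambda=L^{1/(1+\alpha)}$. □

### 4.3. Split equality Hammerstein problems

The problem of [4] is to find $(u,q)$ with $u+K_1F_1u=0$, $q+K_2F_2q=0$ and $Tu=Sq$. Here $T$ and $S$ are bounded linear mappings into a third Banach space.

**Corollary 4.3.** *Suppose that both pairs $(K_i,F_i)$ satisfy (C1) and (C2), and that the split equality problem has a solution $(u^*,q^*)$. Apply Algorithm 3.1 to each equation separately. Then*
$$\big(\|u_n-u^*\|+\|q_n-q^*\|+\|Tu_n-Sq_n\|\big)^{1/n}\to0.$$

*Proof.* Each equation has only one solution, by Lemma 2.1. Apply Theorem 3.1(i). □

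## 5. Numerical example

**Example 5.1.** The forced pendulum discussed in [4] leads to (1.2) on $(0,1)$, with $f(y,u)=c^2\sin(g(y)-u)$ and $K$ the Dirichlet Green's operator of $-d^2/dy^2$. This $f$ is not monotone. For $0<c<\pi$, however, the equation is equivalent to $u+\tilde K\tilde Fu=0$ in $L^2(0,1)$, where
$$\tilde K=(I-c^2K)^{-1}K,\qquad\tilde F=F+c^2I.$$

The new pair satisfies (C1)–(C4) with $L=2c^2$ and $s_j=(\pi^2j^2-c^2)^{-1}$. Euler's product for the sine gives $D_n\le(c/\sin c)\,\pi^{-2n}(n!)^{-2}$. By (3.2), Algorithm 3.1 with $k=\infty$ satisfies
$$\frac{\|u_n-u^*\|}R\le\Big(\frac c{\sin c}\Big)^{3/2}\frac{(2c^2/\pi^2)^n}{n!\,\lceil n/2\rceil!\,\lfloor n/2\rfloor!}.$$
For $c=3$, which is close to resonance, this gives the following values.

| Applications of $\tilde K$ | 10 | 12 | 14 |
|---|---|---|---|
| Bound on $\Vert u_n-u^*\Vert/R$ | $8\cdot10^{-7}$ | $6\cdot10^{-10}$ | $3\cdot10^{-13}$ |

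These are rounded-up values of the proved bound, not results of an experiment. They remain valid if $\tilde F$ is replaced by any superposition operator on $L^2(0,1)$ generated by a nondecreasing $18$-Lipschitz function.

## 6. Conclusions

For Hammerstein equations with a compact, symmetric and monotone linear part, two advantages of Krylov methods extend to monotone Lipschitz nonlinearities in every Banach space. Convergence is globally superlinear in the number of applications of $K$, and large eigenvalues contribute only additively to the total number of evaluations. For polynomial eigenvalue decay in Hilbert space, the resulting exponents are optimal among deterministic methods.

These bounds count evaluations and not arithmetic. Algorithm 3.1 solves finite-dimensional equations exactly, and Algorithm 3.2 computes Gaussian barycentres exactly. We have not shown that the factor $\log(1/\varepsilon)$ in Corollary 3.1(c) is necessary. Nor have we shown that the bounds for nonsymmetric $K$ or Hölder continuous $F$ are optimal.
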